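\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\NEW}{\mathtt{N}}
\newcommand{\PROJ}{\mathtt{Proj}}
\DeclareMathOperator{\conv}{conv}

\title{Exact Splitting of SOS Problems along Overlapping Faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the support of a polynomial is covered by several faces of its Newton polytope, one may try to replace the semidefinite program for its sum of squares (SOS) decomposition by one small block per face. We call the cover exact if no SOS supported on it is lost. Covers by disjoint faces are exact by a theorem of Dai and Xia, and chordal covers are exact for quadratic forms. We study arbitrary overlaps. Every exact cover is shown to be acyclic, and exact covers are classified in three settings. The first is an arbitrary lattice polytope in $\RR^n$, dilated by a factor $d$. For $d\ge 2n$, nonnegative polynomials split if and only if each connected component of the cover spans a face and consists of linearly independent faces glued at vertices, with odd lattice index. For $d$ sufficiently large in terms of the polytope, sums of squares split if and only if one more lattice condition holds. The second setting is a smooth polytope in any degree, where overlaps are possible only inside simplices. The third is a down-closed polytope covered by coordinate faces, in any degree. In particular, for polynomials of total degree at most $2d$, $d\ge2$, correlative sparsity is exact if and only if the groups of variables are pairwise disjoint.
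\end{abstract}

\section{Introduction}

An SOS decomposition of a polynomial with Newton polytope $2P$ can be found from a semidefinite program (SDP) whose matrix is indexed by the lattice points of $P$ \cite{R78,CLR}. The order of this matrix limits the problems that can be solved. Much work on sparse polynomials therefore tries to replace it by several small matrices.

Two such replacements are known to lose nothing. Dai and Xia \cite{DX} proved that a polynomial supported on pairwise disjoint faces of its Newton polytope is SOS exactly when its restriction to each of these faces is SOS. For quadratic forms the faces may overlap: a positive semidefinite matrix with a chordal pattern is a sum of positive semidefinite matrices on the cliques, and chordality is necessary \cite{AHMR,GJSW}. This is parallel to Vorob'ev's theorem on gluing marginal distributions \cite{V}.

Overlapping faces are used in higher degree as well, since the blocks of the correlative sparsity method \cite{WKKM} are faces of a simplex. Dai and Xia point out that this method can be weaker than the full SDP. Nie and Demmel \cite{ND} gave an example in three variables. Zheng and Fantuzzi \cite{ZF} showed that the clique decomposition of polynomial matrices fails for every connected chordal graph that is not complete. For constrained problems there are results on convergence \cite{L06} and on tightness for individual instances \cite{NQTZ}. Term sparsity \cite{WLX,WML} produces blocks that need not be faces. To our knowledge, the families of faces along which the problem splits without loss have not been classified beyond degree two.

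This paper addresses that question. A family of faces $F_1,\dots,F_u$ of $P$ containing all its vertices is an \emph{exact cover} if every SOS supported on $\bigcup 2F_i$ is a sum of SOS supported on the single faces $2F_i$. We prove the following.
\begin{itemize}
\item An exact cover of any lattice polytope is acyclic (Theorem \ref{thm:acyclic}).
\item For every lattice polytope $P\subset\RR^n$, we determine the covers of $dP$ along which nonnegative polynomials split when $d\ge2n$ (Theorem \ref{thm:dilate}), and the exact covers when $d\ge d_0(P)$ (Theorem \ref{thm:sat}). The only mechanisms are the disjoint faces of Dai and Xia and the separation of independent variables at a vertex. The two classifications differ by a lattice condition that comes from the Motzkin polynomial.
\item For smooth $P$, we determine the exact covers in every degree (Theorem \ref{thm:smooth}). This includes forms, multihomogeneous forms and polynomial matrices, and it contains the chordal theorem.
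\item For down-closed $P$, we determine the exact covers by coordinate faces in every degree (Theorem \ref{thm:down}).
\end{itemize}
Except for the lattice condition in Theorem \ref{thm:sat}, each failure is witnessed by an SOS that is not even a sum of \emph{nonnegative} polynomials on the faces. Stronger certificates on the faces cannot repair it. Our statements concern all polynomials supported on a cover; a particular polynomial may split along an inexact one. In low degree, outside the smooth and down-closed settings, we obtain necessary conditions and sufficient conditions but no classification.

Section \ref{sec:pre} collects notation and tools. Section \ref{sec:cover} defines exact covers and proves the results that hold for all polytopes. Sections \ref{sec:smooth}, \ref{sec:dilate} and \ref{sec:down} contain the classifications, and Section \ref{sec:alg} turns them into a test.

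\section{Preliminary}\label{sec:pre}

Polynomials are real Laurent polynomials, and nonnegative means nonnegative on $(\RR^*)^n$, where $\RR^*=\RR\setminus\{0\}$. For ordinary polynomials this changes neither nonnegativity nor the SOS property. As in \cite{DX}, $\NEW(p)$ is the Newton polytope of $p$, and $\PROJ(p,T)$ is the sum of the terms of $p$ with exponent in $T$. For a lattice $\Lambda\subset\QQ^n$, the ring $\RR[\Lambda]$ consists of the polynomials with exponents in $\Lambda$; they are evaluated at homomorphisms $\Lambda\to\RR^*$. For a lattice polytope $F$, let $\Lambda_F$ be the group of integer vectors parallel to $F$.

The following facts are known.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item If $p=\sum p_i$ with all $p_i$ nonnegative, then $\NEW(p_i)\subseteq\NEW(p)$ \cite{R78}.
\item Let $\NEW(p)\subseteq 2P$ and let $F$ be a face of $P$. If $p$ is nonnegative \cite{R89} or SOS \cite{DX}, then so is $\PROJ(p,2F)$.
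\item For finite $Q\subset\ZZ^n$, the sums of squares of polynomials supported in $Q$ form a closed cone. Its dual consists of the functionals $L$ with $(L(x^{a+b}))_{a,b\in Q}$ positive semidefinite (see \cite{CLR,Lau}).
\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{moment system} on $Q$ is a family $(\vv_a)_{a\in Q}$ of vectors in a Euclidean space such that $\langle\vv_a,\vv_b\rangle$ depends only on $a+b$. A finite subset $Q$ of a polytope $C$ is \emph{mediated} if each of its points is a vertex of $C$ or the midpoint of two distinct points of $Q$.
\end{definition}

Moment systems represent the functionals in Lemma \ref{lem:known}(3). Mediated sets, in a different scaling, are due to Reznick \cite{R89}. If $2a=b+b'$, then $|\vv_a|^2=\langle\vv_b,\vv_{b'}\rangle$, so $a\mapsto|\vv_a|^2$ is midpoint convex.

\begin{lemma}\label{lem:max}
\begin{enumerate}
\item A midpoint convex function on a mediated subset of $C$ attains its maximum at a vertex of $C$.
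\item Suppose all vectors of a moment system on $Q$ have length at most $1$, and let $a,a+u,c,c+u\in Q$. If $\vv_a=\epsilon_1\ee$, $\vv_{a+u}=\epsilon_2\ee$ and $\vv_c=\epsilon_3\ee$ for a unit vector $\ee$ and signs $\epsilon_i$, then $\vv_{c+u}=\epsilon_1\epsilon_2\epsilon_3\ee$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a maximizer is a midpoint of two points, both are maximizers. So an extreme point of the set of maximizers is a vertex of $C$. For (2), use $\langle\vv_{c+u},\vv_a\rangle=\langle\vv_c,\vv_{a+u}\rangle$ and the equality case of the Cauchy--Schwarz inequality.
\end{proof}

The rounding argument in the next lemma follows \cite{R89,PR}.

\begin{lemma}\label{lem:spread}
Let $G$ be a lattice polytope and $d\ge\dim G$ a positive integer.
\begin{enumerate}
\item The set $dG\cap\ZZ^n$ is mediated.
\item Let $U\subseteq dG\cap\ZZ^n$ contain any two lattice points of $dG$ whose midpoint is in $U$. Let $a=\sum\lambda_zz\in U$, where $z$ runs over the vertices of $G$, $\lambda_z\ge0$ and $\sum\lambda_z=d$. If $\lambda_w>0$, then $dw\in U$.
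\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a simplex on vertices $z_0,\dots,z_k$ of $G$. Let $a=\sum\lambda_iz_i$, $\sum\lambda_i=d$, be a lattice point of $dT$ other than a vertex. If all $\lambda_i$ are integers, then two of them, $\lambda_i$ and $\lambda_j$, are positive, and $a\pm(z_i-z_j)\in dT$. Otherwise, since $\sum\lfloor2\lambda_i\rfloor>2d-k-1\ge d-1$, there are integers $0\le m_i\le2\lambda_i$ with sum $d$. Then $b=\sum m_iz_i$ and $2a-b$ are distinct lattice points of $dT$. Thus $dT\cap\ZZ^n$ is mediated, and (1) follows from Carath\'eodory's theorem.

For (2), assume $a\ne dw$. The segment from $dw$ to $a$ extends beyond $a$ inside $dG$, and its farthest point lies in a face that misses $dw$. Hence $a$ lies in a simplex $dT$ as above and has a positive barycentric coordinate at $dw$. All extreme points of $\conv(U\cap dT)$ are vertices of $dT$, so $dw$ is one of them.
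\end{proof}

\section{Exact cover}\label{sec:cover}

We first give the definitions, then a sufficient condition (Theorem \ref{thm:glue}), and then the obstructions used in the later sections.

\begin{definition}
A \emph{cover} of a lattice polytope $P$ is a family $\FF=\{F_1,\dots,F_u\}$ of nonempty faces, called \emph{members}, such that every vertex of $P$ lies in a member and no member contains another. Consider polynomials $p$ supported on $\bigcup2F_i$ and decompositions $p=\sum p_i$ with $\NEW(p_i)\subseteq2F_i$. The cover is
\begin{itemize}
\item \emph{exact} if every SOS $p$ has a decomposition with all $p_i$ SOS;
\item \emph{exact for nonnegativity} if every nonnegative $p$ has one with all $p_i$ nonnegative;
\item \emph{weakly exact} if every SOS $p$ has one with all $p_i$ nonnegative.
\end{itemize}
\end{definition}

Each of the first two properties implies the third, and all are invariant under lattice translations. We write $d\FF$ for the cover $\{dF_i\}$ of $dP$. A \emph{component} of $\FF$ is a connected component of the intersection graph of its members. Its \emph{hull} is the convex hull of their union.

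A cover is \emph{acyclic} if it has a \emph{junction tree}, that is, a tree on the members in which those containing any given point form a possibly empty subtree. If $F,F'$ are adjacent in such a tree, no member meets both $F\setminus F'$ and $F'\setminus F$. Each component is a subtree. If we root it anywhere and list parents before children, each later member meets the union of the earlier ones in its intersection with its parent.

We use the chordal theorem in the following form \cite{AHMR}. Suppose a family of sets covers the row indices of a positive semidefinite matrix and has a junction tree. If every nonzero entry has both indices in one of the sets, then the matrix is a sum of positive semidefinite matrices, each supported on one set.

\subsection{Gluing at vertices}

The first lemma is folklore.

\begin{lemma}\label{lem:sep}
If $f(x)+g(y)$ is nonnegative (respectively SOS), where $x$ and $y$ are disjoint sets of variables, then so are $f+\lambda$ and $g-\lambda$ for some $\lambda\in\RR$.
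\end{lemma}

\begin{proof}
In the first case take $\lambda=\inf g$. In the second, choose finite sets $Q_1,Q_2$, containing $0$ and the supports of $f,g$ respectively, such that the squared polynomials are supported in $Q_1\times Q_2$. Let $L$ be a functional in $y$, positive semidefinite on $Q_2$, with $L(1)=1$. Applying $L$ to the squares shows that $f+L(g)$ is SOS on $Q_1$. So $\lambda=\inf_LL(g)$ is finite, and $f+\lambda$ is SOS by closedness. Moreover $L(g-\lambda)\ge0$ for all these $L$. By scaling, and by adding a small point evaluation, this holds for every positive semidefinite $L$. Hence $g-\lambda$ is SOS.
\end{proof}

\begin{definition}
A component $F_1,\dots,F_m$ with hull $G$ is a \emph{free tree} if it is acyclic, any two members share at most one vertex, and the sum $\Lambda=\sum\Lambda_{F_i}$ is direct. Its \emph{index} is $[\Lambda_G:\Lambda]$. Let $\Lambda_i'\supseteq\Lambda_{F_i}$ be the projection of $\Lambda_G$ to $\RR\Lambda_{F_i}$ along the other summands. The member $F_i$ is \emph{saturated} if $\Lambda'_i=\Lambda_{F_i}$.
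\end{definition}

These notions do not change under dilation. A single member is a free tree of index one, and in index one all members are saturated.

\begin{theorem}\label{thm:glue}
Suppose that
\begin{equation}\tag{T}
\text{each component is a free tree of odd index, and its hull is a face of $P$.}
\end{equation}
Then $\FF$ is exact for nonnegativity. If also every member of dimension at least two is saturated, then $\FF$ is exact.
\end{theorem}

\begin{proof}
The hulls are faces with disjoint vertex sets, so they are disjoint. As in \cite{DX}, Lemma \ref{lem:known}(2) reduces the claim to one component $F_1,\dots,F_m$ with hull $G$. List parents before children and put a vertex of $F_1$ at the origin. Then $p\in\RR[\Lambda]$.

Since the index is odd, every homomorphism $\Lambda\to\RR^*$ extends to $\Lambda_G$ and then to $\ZZ^n$. So a nonnegative $p$ is nonnegative in $\RR[\Lambda]$. An SOS $p$ is SOS in $\RR[\Lambda_G]$, hence in $\RR[\bigoplus\Lambda'_i]$.

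Let $w$ be the vertex at which $F_m$ meets the earlier members. Then $x^{-2w}p=f+g$, with $g\in\RR[\Lambda_{F_m}]$ and $f\in\RR[\bigoplus_{i<m}\Lambda_{F_i}]$. Lemma \ref{lem:sep} and induction give
\[
p=\sum x^{2w_i}g_i,\qquad g_i\in\RR[\Lambda_{F_i}],
\]
where $w_i$ is a vertex of $F_i$ and the $i$th summand is supported on $2F_i$. In the nonnegative case the $g_i$ are nonnegative.

In the SOS case $g_i$ is SOS in $\RR[\Lambda'_i]$, which suffices if $F_i$ is saturated. Otherwise $F_i$ is an edge. The group $\Lambda_i'/\Lambda_{F_i}$ is a quotient of $\Lambda_G/\Lambda$ and has odd order. So $g_i$ is a nonnegative Laurent polynomial in one variable, and is SOS.
\end{proof}

\subsection{Obstructions}

Let $C\subseteq P$ be a lattice polytope whose vertices lie in members of $\FF$. Each $F_i\cap C$ is the face of $C$ spanned by the vertices of $C$ in $F_i$. The maximal ones form the \emph{induced cover} of $C$. By Lemma \ref{lem:known}(1), \emph{each of the three exactness properties passes to induced covers}.

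\begin{theorem}\label{thm:acyclic}
A weakly exact cover is acyclic.
\end{theorem}

\begin{proof}
Join two vertices of $P$ if they lie in a common member. By \cite{BFMY}, the vertex sets of the members have a junction tree if and only if this graph is chordal and every clique lies in a member. Such a tree is a junction tree of the cover, because a member contains a point exactly when it contains all vertices of the smallest face through that point.

Suppose $z_1,\dots,z_k$ is an induced cycle with $k\ge4$, and put $y_i=x^{z_i}$. The induced cover of $\conv\{z_i\}$ consists of the $k$ edges of the cycle. By the Cauchy--Schwarz inequality,
\[
p=\sum_{i=1}^{k-1}(y_i-y_{i+1})^2-\frac{(y_1-y_k)^2}{k-1}
\]
is a positive semidefinite quadratic form in the $y_i$, hence SOS. In a decomposition into nonnegative pieces, the piece on the closing edge is $ay_1^2+\frac2{k-1}y_1y_k+by_k^2$ with $a,b\ge0$. It is positive at $(1,\dots,1)$, where $p$ vanishes. This is impossible.

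Suppose next that $z_1,\dots,z_k$ is a minimal clique contained in no member, so $k\ge3$. Each $z_i$ is outside a face containing the others. Thus the $z_i$ span a simplex, and its induced cover consists of its facets. Take $p=(y_1-y_2-\dots-y_k)^2$. For positive $x$, the ratios $y_1:\dots:y_k$ take all positive values. A nonnegative piece on the facet opposite $z_i$ is a monomial times an analytic function of the ratios of the $y_j$, $j\ne i$. The zero set of $p$ projects onto a set of these ratios with nonempty interior. So every piece is zero, a contradiction.
\end{proof}

A linear functional $L$ on the polynomials supported on $\bigcup2F_i$ is \emph{locally positive} if $L(p)\ge0$ for every nonnegative $p$ supported on a single $2F_i$.

\begin{lemma}\label{lem:ext}
Suppose $\FF$ is weakly exact and $L$ is locally positive, or $\FF$ is exact and $L$ is nonnegative on the SOS supported on each $2F_i$. Then every mediated set $Q\subseteq P\cap\ZZ^n$ has a moment system with $\langle\vv_a,\vv_b\rangle=L(x^{a+b})$ whenever $a,b$ lie in a common member.
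\end{lemma}

\begin{proof}
Let $D$ be the set of these sums $a+b$. Let $K\subseteq\RR^D$ be the convex cone of the corresponding inner products of moment systems. By Lemma \ref{lem:max}(1), all lengths are bounded by the lengths at vertices, and those are recorded in $D$. So $K$ is closed. If $L|_D\notin K$, separation and Lemma \ref{lem:known}(3) give an SOS $p$ supported on $D$ with $L(p)<0$. Decomposing $p$ along the cover gives $L(p)\ge0$.
\end{proof}

\begin{example}\label{ex:ind}
Let $W\subseteq\bigcup F_i$ be a set that meets each member in a face or not at all. Put $L_W(x^s)=1$ for $s\in2W$ and $L_W(x^s)=0$ otherwise. On a single member, $L_W$ restricts a polynomial to a face and evaluates it at $(1,\dots,1)$. So $L_W$ is locally positive.
\end{example}

The next lemma rests on the fact that a segment of lattice length one transmits two moments but not the third.

\begin{lemma}\label{lem:third}
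Let $\alpha,t_1,\dots,t_m,\beta$ be integer vectors, with $m\ge1$ and $t_1$ primitive. Consider either
\begin{enumerate}
\item[(a)] $D_0=\conv\{0,t_1,2\alpha\}$, $D_m=\conv\{0,t_m,2\beta\}$, and $D_i=\conv\{0,t_i,t_{i+1}\}$ for $0<i<m$; or
\item[(b)] $m=1$, $D_0=\conv\{0,t_1,\alpha,\alpha+t_1\}$ and $D_1=\conv\{0,t_1,\beta,\beta+t_1\}$.
\end{enumerate}
Suppose the $D_i$ are two-dimensional and form a cover of their convex hull, $D_{i-1}\cap D_i=[0,t_i]$, and all other pairs meet only at $0$. Then this cover is not weakly exact.
\end{lemma}

\begin{proof}
Let $\xi$ take the values $1,3$ with equal probability, and let $\eta$ take the values $\frac32,4$ with probabilities $\frac45,\frac15$. Both have first moment $2$ and second moment $5$, while $\EE\xi^3=14$ and $\EE\eta^3=\frac{31}2$.

The plane of $D_i$ has a basis $u,u'$ of consecutive vectors from $\alpha,t_1,\dots,t_m,\beta$. For $s=\lambda u+\mu u'\in2D_i$, put $L(x^s)=\EE\xi^{\lambda+\mu}$ if $i=0$ and $L(x^s)=\EE\eta^{\lambda+\mu}$ otherwise. This is consistent, since the lattice points of $[0,2t_1]$ are $0,t_1,2t_1$. On each member $L$ is an average of evaluations at positive points, so it is locally positive.

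Apply Lemma \ref{lem:ext} to the set of vertices, adding the midpoints $\alpha,\beta,\alpha+\beta$ in case (a). For consecutive $u,u'$ we get $|\vv_u-\vv_{u'}|^2=0$. Hence $\vv_\alpha=\vv_\beta$. In case (a),
\[
\EE\xi^3=\langle\vv_{2\alpha},\vv_\beta\rangle=\langle\vv_\alpha,\vv_{\alpha+\beta}\rangle
=\langle\vv_\beta,\vv_{\alpha+\beta}\rangle=\langle\vv_\alpha,\vv_{2\beta}\rangle=\EE\eta^3 .
\]
In case (b), $\EE\xi^3=\langle\vv_{\alpha+t_1},\vv_\beta\rangle=\langle\vv_\alpha,\vv_{\beta+t_1}\rangle=\EE\eta^3$. Both are contradictions.
\end{proof}

\begin{corollary}\label{cor:overlap}
Let $F,F'$ be adjacent in a junction tree of a weakly exact cover. Let $w,w+t\in F\cap F'$ be lattice points with $t$ primitive. Then no integer vectors $\alpha,\beta$ satisfy
\begin{enumerate}
\item[(a)] $w+2\alpha\in F\setminus F'$ and $w+2\beta\in F'\setminus F$; or
\item[(b)] $w+\alpha,\,w+\alpha+t\in F\setminus F'$ and $w+\beta,\,w+\beta+t\in F'\setminus F$.
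\end{enumerate}
In particular, if $d\ge2$ and $d\FF$ is weakly exact, any two members of $\FF$ share at most one vertex.
\end{corollary}

\begin{proof}
Take the induced cover on the hull of $w$, $w+t$ and the listed points. No member meets both $F\setminus F'$ and $F'\setminus F$. Also $\alpha,\beta$ are not parallel to $t$, since $P\cap(w+\RR t)\subseteq F\cap F'$. So this cover is a translate of one in Lemma \ref{lem:third}, with $m=1$.

If two members of $\FF$ share an edge, then so do two adjacent members $F,F'$. Choose vertices $z\in F\cap F'$, $a\in F\setminus F'$ and $b\in F'\setminus F$. Then (a) holds for $d\FF$ with $w=dz$, $\alpha=a-z$ and $\beta=b-z$.
\end{proof}

\begin{example}
With $s=x^2+xy+y^2$,
\begin{align*}
p&=x^4+x^3+3(x-t)^2+3(t-y)^2-y^3+y^4\\
&=\tfrac32(x+y-2t)^2+\tfrac32\left(x-y+\tfrac s3\right)^2+\left(x^4+y^4-\tfrac16s^2\right).
\end{align*}
The last bracket is a nonnegative binary form, so $p$ is SOS. Suppose $p=p_1(x,t)+p_2(t,y)$ with nonnegative pieces. Then $p_1=x^4+x^3+3(x-t)^2+h(t)$, where $h$ is an ordinary polynomial of degree at most two by Lemma \ref{lem:known}(1). Setting $x=y=t$ gives $|t^3+h(t)|\le t^4$, which fails near $t=0$.
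\end{example}

\section{Smooth polytope}\label{sec:smooth}

A lattice polytope $P$ is \emph{smooth} if the primitive edge vectors at each vertex form a basis of $\Lambda_P$. Any set of edges at a vertex then spans a face, and faces are smooth. A smooth simplex is a dilate of a unimodular simplex, so all its edges have the same lattice length. Products of such simplices are smooth.

\begin{lemma}\label{lem:polygon}
Let $\FF$ be a weakly exact cover of a smooth polytope. If two edges $E,E'$ with a common vertex each lie in a member, then the two-dimensional face $G$ they span is a triangle or lies in a member.
\end{lemma}

\begin{proof}
Otherwise the induced cover of $G$ consists of edges and vertices, and $W=E\cup E'$ is as in Example \ref{ex:ind}. For an edge $H$ of $G$, take the first lattice point off $H$ on each of the two neighboring edges. By smoothness both are at lattice distance one from the line of $H$. Call the segment joining them the \emph{row} of $H$.

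The lattice points on all edges and rows form a mediated set. Apply Lemma \ref{lem:ext} to it and $L_W$. All vectors have length at most $1$, and those on $W$ equal one unit vector $\ee$.

Suppose $\vv=\ee$ on an edge $H$ and on the preceding edge. Translating along $H$ by Lemma \ref{lem:max}(2) gives $\vv=\ee$ on the row of $H$. This covers the first two lattice points of the next edge, and the same lemma then covers that whole edge. Going around $G$, we find $\vv=\ee$ at every vertex. But $G$ has a vertex outside $W$, and there $\vv=0$.
\end{proof}

\begin{theorem}\label{thm:smooth}
For a cover $\FF$ of a smooth polytope $P$, the following are equivalent.
\begin{enumerate}
\item $\FF$ is exact.
\item $\FF$ is exact for nonnegativity.
\item $\FF$ is weakly exact.
\item $\FF$ is acyclic, and for each component with more than one member:
\begin{itemize}
\item its hull is a simplex and a face of $P$;
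\item this simplex is unimodular, or any two members of the component share at most one vertex.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (4). By Lemma \ref{lem:known}(2) we may treat each component separately. On a unimodular simplex the polynomials are quadratic forms and the chordal theorem applies. Every other component is a free tree of index one, and Theorem \ref{thm:glue} applies. This gives (1) and (2), and each of them implies (3).

Assume (3). The cover is acyclic by Theorem \ref{thm:acyclic}. Call two edges at a vertex $w$ \emph{linked} if they are equal or span a triangle. This relation is transitive. Indeed, let $wab$ and $wa'b$ be distinct triangular faces. The faces spanned by $wa,wa'$ and by $ba,ba'$ are distinct polygons containing $a$ and $a'$. So $aa'$ is an edge and $waa'$ is a triangle.

Pairwise linked edges span a simplex, because $w$ and their other endpoints are pairwise adjacent and so exhaust the graph of the face they span. Hence each edge lies in a unique maximal simplex face.

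Let $F,F'$ be intersecting members adjacent in the junction tree, and let $w$ be a common vertex. Take edges $E,E'$ at $w$, with $E$ in $F$ but not in $F'$, and $E'$ in $F'$ but not in $F$. No member contains both, so they are linked by Lemma \ref{lem:polygon}. Let $\alpha,\beta$ be their primitive vectors.

Suppose $F\cap F'$ has an edge $H$ at $w$, with primitive vector $t$. The edges $E,E'$ have equal lattice length, and this length is one by Corollary \ref{cor:overlap}(a). We claim that $H$ is linked to them. If not, the face spanned by $H$ and $E$ has a vertex $w+i\alpha+jt$ with $i,j\ge1$. It therefore contains
\[
w+\alpha+t=w+\frac{(i\alpha+jt)+(j-1)\alpha+(i-1)t}{i+j-1}.
\]
In the same way $w+\beta+t\in F'$. This contradicts Corollary \ref{cor:overlap}(b).

Thus all edges of $F$ and $F'$ at $w$ are linked, and $F\cup F'$ lies in a simplex face. Members of a component with more than one member have positive dimension. By uniqueness of the maximal simplex through an edge, the whole component lies in one simplex face, and its hull is a face of that simplex. If two members share an edge, we have seen that the simplex has an edge of length one. It is then unimodular.
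\end{proof}

\begin{corollary}\label{cor:csp}
Let $C_1,\dots,C_u$ be nonempty sets with union $\{1,\dots,n\}$, none containing another, and let $d\ge2$. Consider polynomials in which each term uses only variables from one $C_i$.
\begin{enumerate}
\item Every such SOS form of degree $2d$ is a sum of SOS in the groups $C_i$ if and only if the $C_i$ have a junction tree and any two share at most one variable.
\item Every such ordinary SOS polynomial of degree at most $2d$ is a sum of SOS in the groups $C_i$ if and only if the $C_i$ are pairwise disjoint.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:smooth} to $\conv\{de_1,\dots,de_n\}$ and to $\conv\{0,de_1,\dots,de_n\}$. In the second case every member contains the vertex $0$.
\end{proof}

\begin{remark}
The patterns in (1) are the block-clique graphs, which also govern completely positive matrix completion \cite{DJ}. For polynomial matrices, $P$ is a product of two simplices, and Theorem \ref{thm:smooth} allows no overlap between cliques. This recovers the failure found in \cite{ZF}.
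\end{remark}

\section{Dilated polytope}\label{sec:dilate}

In this section $P\subset\RR^n$ is an arbitrary lattice polytope. We prove the converses of both parts of Theorem \ref{thm:glue} in high degree.

\begin{lemma}\label{lem:face}
Let $d\ge n+1$ and let $d\FF$ be weakly exact. If $W\subseteq\bigcup F_i$ is nonempty and connected, and meets each member in a face or not at all, then $\conv W$ is a face of $P$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:ext} to $L_{dW}$ and $dP\cap\ZZ^n$, which is mediated by Lemma \ref{lem:spread}. All vectors have length at most $1$, and those on $dW$ equal one unit vector $\ee$.

If $w,w'$ are vertices of $W$ in a common member, then $dw$ and $dw+w'-w$ lie in $dW$. So Lemma \ref{lem:max}(2) allows a summand $w$ to be replaced by $w'$. By connectedness, $\vv_c=\ee$ for every sum $c$ of $d$ vertices of $W$.

Let $G$ be the smallest face containing $W$. As $d\ge n+1$, some such $c$ lies in the relative interior of $d\conv W$, and hence of $dG$. The set $U=\{a:|\vv_a|=1\}$ satisfies the hypothesis of Lemma \ref{lem:spread}(2) and contains $c$. So $dz\in U$ for every vertex $z$ of $G$. This means $z\in W$, and therefore $G=\conv W$.
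\end{proof}

\begin{theorem}\label{thm:dilate}
Let $\FF$ be a cover of a lattice polytope $P\subset\RR^n$ and let $d\ge2n$. The following are equivalent.
\begin{enumerate}
\item $d\FF$ is exact for nonnegativity.
\item $d\FF$ is weakly exact.
\item $\FF$ satisfies condition {\rm(T)}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:glue}, only (2)$\Rightarrow$(3) remains. By Theorem \ref{thm:acyclic} and Corollary \ref{cor:overlap}, a component can be listed as $F_1,\dots,F_m$ so that each $F_i$, $i\ge2$, meets the earlier members in one vertex $w_i$. Its hull $G$ is a face by Lemma \ref{lem:face}.

For a face $E$ of $F_i$ containing $w_i$, Lemma \ref{lem:face} applies to $W=F_1\cup\dots\cup F_{i-1}\cup E$. Let $E$ run through a complete flag from $w_i$ to $F_i$. We obtain a strictly increasing chain of faces of $P$, so
\[
\dim\conv(F_1\cup\dots\cup F_i)\ge\dim\conv(F_1\cup\dots\cup F_{i-1})+\dim F_i .
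\]
Thus $\dim G\ge\sum\dim F_i$. The lattices $\Lambda_{F_i}$ span the direction of $G$, so their sum $\Lambda$ is direct.

Suppose the index is even. Pass to the induced cover of $dG$ and put a vertex of $G$ at the origin. There are $u\in\Lambda_G\setminus\Lambda$ with $2u\in\Lambda$, and a homomorphism $\chi:\Lambda\to\{\pm1\}$ with $\chi(2u)=-1$. Write $2u=\sum u_i$ with $u_i\in\Lambda_{F_i}$.

Let $k_i=\dim F_i$, and choose affinely independent vertices $z_{i0},\dots,z_{ik_i}$ of $F_i$. After changing $u$ by an element of $\Lambda$, we may assume
\[
u_i=\sum_j\mu_{ij}(z_{ij}-z_{i0}),\qquad 0\le\mu_{ij}<2 .
\]
Then $2k_iz_{i0}+u_i\in2k_iF_i$. Put $c=\sum2k_iz_{i0}$. Since $2\sum k_i\le d$, the point $c$ is a sum of $d$ vertices of $G$, and all points $c+u_1+\dots+u_j$ lie in $dG$.

The functional $L(x^s)=\chi(s)$ is locally positive. Indeed, $\chi|_{\Lambda_{F_i}}$ extends to $\ZZ^n$, so on each member $L$ is evaluation at a point of $\{\pm1\}^n$. Lemma \ref{lem:ext} gives a moment system on $dG\cap\ZZ^n$ with lengths at most $1$ and with $\vv_a=\chi(a)\ee$ on the members, for a unit vector $\ee$.

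As in Lemma \ref{lem:face}, we get $\vv_c=\chi(c)\ee$. Each $u_i$ is a difference of two lattice points of $dF_i$, so Lemma \ref{lem:max}(2) gives $\vv_{c+2u}=-\vv_c$. Then $|\vv_{c+u}|^2=\langle\vv_c,\vv_{c+2u}\rangle=-1$, a contradiction.
\end{proof}

For exactness we need one more obstruction. The Motzkin polynomial can become SOS when the lattice is refined, a phenomenon studied in \cite{R89,IdW}. The next lemma is the case we need, in dual form.

\begin{lemma}\label{lem:motz}
Let $T=\conv\{(0,0),(1,0),(2,3)\}$ and let $q\ge3$ be an integer. Every midpoint convex function $\nu$ on $T\cap(\frac1q\ZZ\times\ZZ)$ satisfies
\[
3\nu(1,1)\le\nu(0,0)+\nu(1,0)+\nu(2,3).
\]
\end{lemma}

\begin{proof}
The sections of $T$ at heights $0,1,2$ are $[0,1]$, $[\frac23,\frac43]$ and $[\frac43,\frac53]$. The last contains a point of $\frac1q\ZZ$.

A point $(s,2)$ is the midpoint of $(2,3)$ and $(2s-2,1)$. A point $(s,1)$ is the midpoint of $(r,2)$ and $(2s-r,0)$, where $r=2s$ if $2s\le\frac53$, $r=2s-1$ if $2s\ge\frac73$, and $r$ is any point of $[\frac43,\frac53]\cap\frac1q\ZZ$ otherwise. A point $(s,0)$ other than a vertex is the midpoint of its neighbors. So the set is mediated.

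Subtract from $\nu$ the affine function that agrees with it at the vertices, and apply Lemma \ref{lem:max}(1). Since $(1,1)$ is the centroid, the inequality follows.
\end{proof}

\begin{theorem}\label{thm:sat}
For every lattice polytope $P$ there is $d_0(P)$ with the following property. For $d\ge d_0(P)$ and any cover $\FF$ of $P$, the cover $d\FF$ is exact if and only if {\rm(T)} holds and every member of dimension at least two is saturated.
\end{theorem}

\begin{proof}
There are finitely many covers. By Theorems \ref{thm:glue} and \ref{thm:dilate}, it suffices to consider a free tree $F_1,\dots,F_m$ of odd index, with hull $G$, in which $F_1$ is unsaturated and has dimension at least two. We assume that its $d$th dilate is exact, with $d$ large, and derive a contradiction.

Root the tree at $F_1$, let $w_j$ be the vertex where $F_j$ meets the earlier members, and put a vertex of $F_1$ at the origin. Let $\pi$ be the projection to $\RR\Lambda_{F_1}$ along the other summands. It sends each $F_j$, $j\ge2$, to a vertex of $F_1$.

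Since $\Lambda'_1/\Lambda_{F_1}$ is nontrivial of odd order, there are a primitive $g\in\Lambda_{F_1}$, an odd prime $q$ and $\gamma\in\Lambda_G$ with $\pi(\gamma)=g/q$. Choose $h$ so that $g,h$ are part of a basis of $\Lambda_{F_1}$. The vector $\kappa=q\gamma-g$ lies in $\ker\pi$. Fix an integer $N\ge1$ such that $N\kappa$ is an integer combination of differences of vertices of $G$.

Let $c$ be a sum of $d$ vertices of $G$ in which all vertices occur as equally often as possible. For large $d$, the bounded displacements of $c$ used below remain in $dG$, and those of $\pi(c)$ remain in $dF_1$.

\emph{Step 1: a moment system.} The polynomial
\[
M=x^{2\pi(c)}\left(1+x^{2g}+x^{4g+6h}-3x^{2g+2h}\right)
\]
is not SOS. Indeed, the only lattice point of $\conv\{0,g,2g+3h\}$ besides its vertices is $g+h$. It is not a midpoint of two others, so a Gram matrix cannot produce the coefficient $-3$. Choose a functional $L_1$ that is nonnegative on the SOS supported on $2dF_1$ and has $L_1(M)<0$.

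Put $L(x^s)=L_1(x^{\pi(s)})$. On $2dF_j$, $j\ge2$, this is a nonnegative multiple of evaluation at $(1,\dots,1)$. Lemma \ref{lem:ext} gives a moment system on $dG\cap\ZZ^n$. Let $\nu(a)=|\vv_a|^2$.

\emph{Step 2: moving one vertex.} Let $w,w'$ be vertices of $F_j$, $j\ge2$, and put $u=w'-w$. Let $a=\sum\lambda_zz$ be a lattice point, with $\lambda_z\ge0$, $\sum\lambda_z=d$ and $\lambda_w\ge2$. We claim that $\vv_{a+u}=\vv_a$.

The vectors $\vv_{b+u}-\vv_b$, for lattice points $b\in w+(d-1)G$, form a moment system. Hence
\[
U=\{b-w:\vv_{b+u}\ne\vv_b\}\subseteq(d-1)G
\]
satisfies the hypothesis of Lemma \ref{lem:spread}(2). It does not contain $(d-1)w$, because $L$ takes the same value on all monomials of $2dF_j$. As $a-w$ has positive weight at $w$, it is not in $U$. This proves the claim.

\emph{Step 3: projecting to $dF_1$.} Let $a=\sum\lambda_zz$ be a lattice point with $\sum\lambda_z=d$, all $\lambda_z\ge2$, and $\lambda_z\in\ZZ$ for $z\notin F_1$. For $j=m,\dots,2$, move the weights at the other vertices of $F_j$ to $w_j$, one unit at a time. By Step 2 the vector never changes. So $\vv_a=\vv_{\pi(a)}$.

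For large $d$ this applies to $a=c+\delta+k\kappa$, with $\delta\in\{0,g,g+h,2g+3h\}$ and $k\in\{0,N,2N\}$. The convex sequence $k\mapsto\nu(c+\delta+k\kappa)$ thus has equal values at $0,N,2N$, and is constant in between. That is,
\begin{equation}\label{eq:const}
\nu(c+\delta+k\kappa)=L_1\bigl(x^{2\pi(c)+2\delta}\bigr)\qquad(0\le k\le2N).
\end{equation}

\emph{Step 4: the contradiction.} The function $(s,r)\mapsto\nu(c+qs\gamma+rh)$ is midpoint convex on $T\cap(\frac1q\ZZ\times\ZZ)$. At integer points it equals $\nu(c+sg+rh+s\kappa)$, where $0\le s\le2$. By \eqref{eq:const}, Lemma \ref{lem:motz} says that $L_1(M)\ge0$. This contradicts Step 1.
\end{proof}

\begin{example}
Let $P_k=\conv\{0,e_1,e_2,e_1+ke_3\}$, covered by the triangle $\conv\{0,e_1,e_2\}$ and the edge $[0,e_1+ke_3]$. This is a free tree of index $k$, and the triangle is saturated only if $k=1$. For $k=1$ every dilate of the cover is exact. For $k=2$ and $d\ge6$ it is not weakly exact. For $k=3$ every dilate is exact for nonnegativity, but no sufficiently large dilate is exact. So exactness is not determined by the affine geometry of the cover.
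\end{example}

\section{Down-closed polytope}\label{sec:down}

We return to correlative sparsity and allow the variables to have different degrees. Let $P\subset\RR^n_{\ge0}$ be a full-dimensional lattice polytope that is \emph{down-closed}: if $a\in P$ and $0\le b\le a$, then $b\in P$. Let $\FF$ be a cover by coordinate faces $F_i=P\cap\RR^{C_i}$, where $C_i\subseteq\{1,\dots,n\}$. Let $\Gamma$ be the graph in which two variables are adjacent if they lie in a common $C_i$.

\begin{theorem}\label{thm:down}
The cover $\FF$ is exact if and only if it is weakly exact, if and only if the following conditions hold.
\begin{enumerate}
\item $\Gamma$ is chordal and each of its cliques lies in some $C_i$.
\item No distinct nonadjacent $j,k$ in one connected component of $\Gamma$ have $2e_j,2e_k\in P$.
\item No distinct nonadjacent $j,k$ have a common neighbor $l$ with $e_j+e_l,\,e_k+e_l\in P$.
\end{enumerate}
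\end{theorem}

\begin{proof}
A junction tree of $\FF$ is the same as one of the sets $C_i$. So (1) means that $\FF$ is acyclic, and it is necessary by Theorem \ref{thm:acyclic}.

If (2) fails, take a shortest path $j,l_1,\dots,l_m,k$ in $\Gamma$. The induced cover on $\conv\{0,2e_j,e_{l_1},\dots,e_{l_m},2e_k\}$ is as in Lemma \ref{lem:third}(a). If (3) fails, Lemma \ref{lem:third}(b) applies with $\alpha=e_j$, $t_1=e_l$ and $\beta=e_k$. So weak exactness implies (1)--(3).

Conversely, assume (1)--(3). By Lemma \ref{lem:sep} we may assume that $\Gamma$ is connected.

First, every lattice point $c\in P$ lies in a member. Otherwise $c_j,c_k\ge1$ for some nonadjacent $j,k$. Write $c$ as a convex combination of vertices. None of them has both coordinates $j,k$ positive. So one of them has $j$th coordinate at least $2$, and another has $k$th coordinate at least $2$. This contradicts (2).

Next, let $a,b\in P$ be lattice points in no common member, and let $a+b=a'+b'$ with lattice points $a',b'\in P$. The support of $a+b$ contains nonadjacent $j,k$, and each of the four points involves at most one of them. Label the points so that $a,a'$ involve $j$ and $b,b'$ involve $k$. Then $a$ and $a'$ agree in the coordinates $j$ and $k$. If $a\ne a'$, we may assume $a_l>a'_l$ for some other $l$, and then $b'_l>b_l$. Hence $a\ge e_j+e_l$ and $b'\ge e_k+e_l$, which contradicts (3). So $a+b$ has only one representation.

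Now let $p$ be an SOS supported on $\bigcup2F_i$, with a positive semidefinite Gram matrix indexed by $P\cap\ZZ^n$. For $a,b$ in no common member, $x^{a+b}$ does not occur in $p$, and so the $(a,b)$ entry is zero. The chordal theorem splits the matrix into positive semidefinite blocks on the members.
\end{proof}

\section{Algorithm}\label{sec:alg}

Given the vertex lists of the members, the conditions above can be tested without listing lattice points or solving an SDP.
\begin{enumerate}
\item Test acyclicity and build a junction tree, for instance by the method of \cite{TY}. If there is none, the cover is not exact.
\item Test by linear programming whether the hull of each component is a face.
\item Compute ranks, indices and the lattices $\Lambda'_i$ by Smith normal forms. For Theorem \ref{thm:smooth}, check the simplex conditions instead. For Theorem \ref{thm:down}, replace steps 2 and 3 by membership tests for the points $2e_j$ and $e_j+e_l$.
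\end{enumerate}
Each step takes polynomial time. If a cover passes the test of Theorem \ref{thm:glue}, \ref{thm:smooth} or \ref{thm:down}, the Gram matrix may be replaced by blocks of orders $\#(F_i\cap\ZZ^n)$, coupled only through shared coefficients. For example, a form of degree $2d$ whose terms lie on the edges of a tree with $n$ vertices needs $n-1$ blocks of order $d+1$, in place of one block of order $\binom{n+d-1}{d}$. If a cover fails the test within the hypotheses of Theorem \ref{thm:smooth}, \ref{thm:sat} or \ref{thm:down}, the block SDP rejects some polynomial that the full SDP certifies.

\end{document}
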